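# Learning Convex Sets of Probability from Independent Trials with Recurring Extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent trials drawn from varying members of a convex set of distributions need not reveal that set. This paper asks how often the trial distributions must return to the extremes of the set for it to be learnable, when the times of return are unknown and follow no pattern. The outcome space is finite, and the distributions are chosen without regard to the outcomes. Suppose the convex hull of any $\ell$ consecutive trial distributions is within $\eta(\ell)$ of the set, with $\eta$ nonincreasing. This guarantees learnability if and only if $\sum_\ell 1/(\ell^2\eta(\ell))$ diverges. For polytopes whose vertices recur with gaps at most $G(n)$ in the first $n$ trials, the corresponding condition is $\liminf G(n)/\ln n=0$. The estimator uses products of observations and selects no sub-sequences. For a fixed block length, its asymptotic shortfall on an upper expectation is at most a harmonic mean, and no estimator that avoids overestimation has a smaller worst-case shortfall.

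## 1 Introduction

This paper asks when a convex set of distributions, or credal set, can be recovered in full from one sequence of trials. In the model of Walley and Fine [14], "nature" picks a member of the set for each trial. Cozman and Chrisman [3] look for estimates that stay inside the set and contain as much of it as possible. They compute frequencies along sub-sequences, which succeeds when the sub-sequences match the pattern of nature's choices.

Two of their examples mark the ends of the problem. A coin whose bias alternates between 0.4 and 0.6 reveals the interval $[0.4,0.6]$. A coin whose bias is drawn uniformly from that interval at each flip behaves as a fair coin. One explanation is that only the first follows a pattern. But there is another difference: the second coin stays away from each endpoint for arbitrarily long stretches. What if we forbid such stretches and otherwise leave nature free?

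The set then becomes learnable, and one can say exactly how much recurrence is needed. The goals of the paper are:

1. To state the model and review earlier estimators (Sections 2 and 3).
2. To construct an estimator with a finite-sample guarantee (Section 4).
3. To show that a harmonic mean measures exactly what nature can hide (Section 5).
4. To prove necessary and sufficient recurrence conditions for learning (Section 6).
5. To find, for a coin, the number of trials needed to detect a recurring extreme, and the resulting minimax rate (Section 7).
6. To show that sub-sequence estimators cannot achieve these results, and that the results fail if nature reacts to outcomes (Section 8).

## 2 Credal sets and the estimation task

Outcomes lie in a set $\Omega$ with $d\ge2$ elements. A *credal set* $K$ is a nonempty closed convex set of distributions on $\Omega$, possibly a singleton. A *utility* is a function $u:\Omega\to[0,1]$. Its upper and lower expectations $\overline E[u]$ and $\underline E[u]$ are the maximum and minimum of $E_p[u]$ over $p\in K$.

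Distances between distributions are in total variation, and $D$ is the associated Hausdorff distance between sets. By the minimax theorem,
$$\operatorname{dist}(p,K)=\max_u\big(E_p[u]-\overline E[u]\big).\tag{1}$$

### 2.1 Data generation

A *schedule* in $K$ is a sequence $\pi=(\pi_1,\pi_2,\dots)$ of members of $K$. Given the schedule, the outcomes $x_i\sim\pi_i$ are independent. Nature may draw the schedule at random, but it does so before any outcome occurs. Section 8 shows that this assumption is needed.

The *deficit* of trial $i$ for a utility $u$ is
$$y_i=\overline E[u]-E_{\pi_i}[u]\in[0,1].$$
We write $\mathrm{HM}(y_1,\dots,y_k)=k/\sum_i y_i^{-1}$ for the harmonic mean, with $1/0=\infty$. For a coin, a distribution is identified with its probability of heads.

### 2.2 Soundness and learning

An estimator maps $x_1,\dots,x_n$ to a credal set $\widehat K_n$. It is *sound* if, for every $K$ and $\xi>0$, the probability that all of $\widehat K_n$ lies within $\xi$ of $K$ tends to one, uniformly over schedules in $K$. This is the requirement of dominance with asymptotic certainty in [3], stated for sets.

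An estimator *learns* a class of pairs $(K,\pi)$ if $D(\widehat K_n,K)\to0$ in probability for every pair in the class.

## 3 Earlier estimators of credal sets

Walley and Fine [14] use the fluctuations of the running relative frequency. They also show that the whole set cannot be recovered with asymptotic certainty under arbitrary schedules. Cattaneo [1] gives further limits on estimability.

Cozman and Chrisman [3] add finite families of selection rules. Fierens, Rêgo and Fine [5, 6] develop universal families of rules for mechanisms of restricted complexity. Fröhlich and Williamson [7] study selection rules for non-stationary product measures. Jin and Peng [10] take the largest of several block averages, an estimator analysed further in [4].

These methods find an extreme distribution by isolating trials on which it predominates. We know of no earlier characterization of the recurrence that permits learning when those trials cannot be located.

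Several tools below are borrowed. Products of centred observations are used in randomized response to estimate whether any of several hidden bits is set, with the noise level known [9]. Nonnegativity of a deconvolved law is used to constrain an unknown channel in [8]. Rates whose exponent is inversely proportional to the number of moments used are familiar from finite mixtures [15]. The lower bound in Section 7 follows the standard mixture and chi-square method [13], with a prior in the spirit of Shearer's extremal measure for the local lemma [12].

## 4 An estimator built from products

**Example 1** *The bias of a coin never exceeds an unknown value $b$, and equals $b$ at least once in every ten flips. It is otherwise arbitrary.*

Code heads as 1, and consider $\prod_i(c-x_i)$ over ten consecutive flips. Its expectation is positive for $c>b$. At $c=b$ the expectation is zero, whichever flip has bias $b$. So the expected polynomials of all blocks have the same largest root, and we can average them without locating any extreme flip.

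To allow approximate returns, we also use the derivatives of the polynomial. Fix $k\le n$, put $m=\lfloor n/k\rfloor$, and cut the first $mk$ trials into consecutive blocks $B_1,\dots,B_m$ of length $k$. For a utility $u$, let $e_0=1$ and
$$e_r(c)=\frac1m\sum_{j=1}^m\binom kr^{-1}\sum_{F\subseteq B_j,\ |F|=r}\ \prod_{i\in F}\big(c-u(x_i)\big),\qquad 1\le r\le k.$$
Expanding the products gives
$$e_l(c+\delta)=\sum_{r=0}^l\binom lr\delta^{\,l-r}e_r(c).\tag{2}$$
Define
$$\widehat E[u]=\min\{c:\ e_r(c)\ge0\text{ for }r=1,\dots,k\}.$$
This is Newton's classical upper bound for the real roots of $e_k$. It lies between the average of $u$ over the $mk$ trials and $\max u$, and it commutes with increasing affine changes of $u$.

For a slack $s\ge0$, the estimated credal set is
$$\widehat K(n,k,s)=\{p:\ E_p[u]\le\widehat E[u]+s\text{ for every utility }u\}.$$
It is nonempty, because it contains the empirical distribution of the $mk$ trials.

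**Theorem 1 (Harmonic Mean Bound)** *Let $0<\alpha<1$ and*
$$\varepsilon=4\left(\frac{d+\ln(1/\alpha)}{n}\right)^{1/(2k)}.$$
*For every $K$ and every schedule in $K$, with probability at least $1-\alpha$ the following hold for all utilities $u$.*

*(a) $\widehat E[u]\le\overline E[u]+\varepsilon$.*

*(b) If the deficits have harmonic mean at most $h\le1$ in all but a fraction $\nu$ of the blocks, then $\widehat E[u]\ge\overline E[u]-h-\varepsilon-\nu^{1/k}$.*

**Proof.** Put $\tau=\sqrt{2(dk+\ln(1/\alpha))/m}$. Since $m\ge n/(2k)$ and $4k\le4^k$, we have $2\tau\le\varepsilon^k$.

For functions $f_1,\dots,f_k:\Omega\to[-1,1]$, consider the difference between
$$\frac1m\sum_{j=1}^m\prod_{l=1}^k f_l(x_{(j-1)k+l})$$
and its expectation. This difference is linear in each $f_l$. Its largest absolute value therefore equals its maximum over the $2^{dk}$ choices of $\pm1$-valued functions. By Hoeffding's inequality, that maximum exceeds $\tau$ with probability at most $2^{dk}e^{-m\tau^2/2}\le\alpha$. Assume from now on that it does not.

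Let $\bar e_r$ be defined as $e_r$, with $E_{\pi_i}[u]$ in place of $u(x_i)$. Taking each $f_l$ equal to $1$ or $c-u$, and using independence, we get
$$|e_r(c)-\bar e_r(c)|\le\tau\quad\text{for all }u,\ r\text{ and }c\in[0,1].\tag{3}$$
Write $b=\overline E[u]$.

(a) The claim is trivial if $b+\varepsilon\ge1$. Otherwise $\bar e_r(b+\varepsilon)\ge\varepsilon^r\ge\varepsilon^k\ge\tau$ for all $r$, so (3) gives $e_r(b+\varepsilon)\ge0$.

(b) Let $c=\widehat E[u]$ and $\delta=b-c$. We may assume $\delta>h$. By (2),
$$e_k(b)-h\,e_{k-1}(b)=\sum_{r=0}^k\left[\binom kr-\frac h\delta\binom{k-1}r\right]\delta^{k-r}e_r(c).$$
All terms are nonnegative, and the term $r=0$ is $(\delta-h)\delta^{k-1}\ge(\delta-h)^k$.

On the other hand, $\bar e_k(b)-h\,\bar e_{k-1}(b)$ is the average over the blocks of
$$\prod_{i\in B_j}y_i-\frac hk\sum_{l\in B_j}\ \prod_{i\in B_j\setminus\{l\}}y_i .$$
This quantity is always at most 1. It is nonpositive when the harmonic mean of the block is at most $h$, including when some $y_i$ is zero. Hence (3) gives $(\delta-h)^k\le\nu+2\tau\le\nu+\varepsilon^k$, and (b) follows. $\square$

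Let $\varepsilon_n$ be the value of $\varepsilon$ at $\alpha=n^{-2}$. It tends to zero whenever $k=o(\ln n)$. By part (a) and (1), the estimator $\widehat K(n,k,s)$ is therefore sound whenever $k=o(\ln n)$ and $s\to0$. Soundness needs no recurrence assumption.

## 5 What nature can hide

One might hope to replace the harmonic mean in Theorem 1 by the smallest deficit in each block. We now show that the harmonic mean cannot be improved, for any list of deficits.

Fix $K$ and $u$ with $w=\overline E[u]-\underline E[u]>0$. On a segment in $K$ joining a maximizer of $E_p[u]$ to a minimizer, let $p_y$ be the distribution with deficit $y\in[0,w]$. It is affine in $y$. For a vector $z$ of deficits, put $P_z=\bigotimes_i p_{z_i}$.

**Lemma 1 (Splitting)** *Let $t_1,t_2\in(0,w]$ and $\lambda\in[0,1]$, and define $z_1,z_2$ by*
$$\frac1{z_1}=\frac\lambda{t_1}+\frac{1-\lambda}{t_2},\qquad\frac1{z_2}=\frac{1-\lambda}{t_1}+\frac\lambda{t_2}.$$
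*Then $\kappa=z_1z_2/(t_1t_2)$ is at most 1, and*
$$P_{(z_1,z_2)}=\kappa\lambda\,P_{(t_1,t_2)}+\kappa(1-\lambda)\,P_{(t_2,t_1)}+(1-\kappa)\,P_{(0,0)}.$$

**Proof.** The weighted arithmetic-geometric mean inequality gives $1/(z_1z_2)\ge1/(t_1t_2)$, so $\kappa\le1$. The law of two trials is affine in each deficit. It is therefore enough to match the means of the two deficits and of their product. Under the mixture, the first deficit has mean
$$\kappa\big(\lambda t_1+(1-\lambda)t_2\big)=z_1z_2\left(\frac\lambda{t_2}+\frac{1-\lambda}{t_1}\right)=z_1.$$
Likewise the second has mean $z_2$, and the product has mean $\kappa t_1t_2=z_1z_2$. $\square$

Say that a vector $z$ *obeys* $y$ if it is coordinatewise at most some rearrangement of $y$. If the deficits in every block obey $y$, Theorem 1 bounds the asymptotic shortfall of $\widehat E[u]$ by $\mathrm{HM}(y)$.

**Theorem 2 (Hiding Theorem)** *Let $y\in[0,w]^k$ and $h=\mathrm{HM}(y)$. There is a random schedule in $K$ whose deficits obey $y$ in every block, and whose outcomes are exactly i.i.d. with law $p_h$.*

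*Consequently, let $T_n$ be the upper expectation of $u$ given by any sound estimator. For every $\xi>0$,*
$$\sup_\pi\ \Pr\nolimits_\pi\big(T_n\le\overline E[u]-h+\xi\big)\to1,$$
*where the supremum is over schedules in $K$ whose blocks obey $y$.*

**Proof.** If $h=0$, use the constant schedule $p_0$. So assume all $y_i>0$.

Call $z\in[0,w]^k$ *good* if $P_z$ is a finite mixture of laws $P_{z'}$ with $z'$ obeying $y$. Goodness is invariant under rearrangement. Call $z$ *admissible* if, for every $j$, the sum of the $j$ smallest reciprocals $1/z_i$ is at least the corresponding sum for $y$.

We show that admissible vectors are good, by induction on the number $r$ of nonzero entries. The case $r=0$ is clear. Let $z$ be admissible with $r\ge1$. In the $r$ nonzero positions of $z$, place the $r$ largest entries of $y$. Decrease the smallest of these until their reciprocals have the same total as those of the nonzero entries of $z$. Admissibility makes this possible. With zeros elsewhere, this gives a vector $v^0$ that obeys $y$. On those $r$ positions, $1/v^0$ majorizes $1/z$.

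We use the theorem of Hardy, Littlewood and Pólya [11, Lemma 2.B.1]. It says that a vector majorized by another is obtained from it by finitely many steps, each replacing two coordinates $(a,a')$ by $(\lambda a+(1-\lambda)a',\,(1-\lambda)a+\lambda a')$ with $\lambda\in[0,1]$. This yields vectors $v^0,v^1,\dots,v^L=z$ whose reciprocals differ by such steps. Each is admissible, because on the $r$ positions its reciprocals are majorized by those of $v^0$.

By Lemma 1, $P_{v^{l+1}}$ is a mixture of the laws of three vectors: $v^l$, a rearrangement of $v^l$, and $v^l$ with two nonzero entries set to zero. The third is admissible and has fewer nonzero entries, so it is good. Thus goodness passes from $v^l$ to $v^{l+1}$, and $z$ is good.

The constant vector $(h,\dots,h)$ is admissible, hence good. Using its mixture independently in each block gives the schedule. Finally, soundness for the credal set $\{p_h\}$ implies that $T_n\le\overline E[u]-h+\xi$ with probability tending to one under i.i.d. $p_h$ trials. That probability is an average over schedules whose blocks obey $y$. $\square$

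## 6 The learning theorems for recurrent schedules

### 6.1 Approximate returns

A credal set with infinitely many extreme points cannot have all of them used in a finite window. So we measure how closely a window fills the set.

For a nonincreasing $\eta:\{1,2,\dots\}\to[0,1]$, let $\mathcal R(\eta)$ be the class of pairs $(K,\pi)$, with $\pi$ a schedule in $K$, such that
$$D\big(K,\ \operatorname{conv}\{\pi_{i+1},\dots,\pi_{i+\ell}\}\big)\le\eta(\ell)\quad\text{for all }i\ge0,\ \ell\ge1.$$
By (1), this says that for each utility, every window of $\ell$ trials contains a deficit of at most $\eta(\ell)$. Put
$$S(\eta)=\sum_{\ell\ge1}\frac1{\ell(\ell+1)\,\eta(\ell)}.$$

**Theorem 3 (Recurrence Learning Theorem)**

*(a) If $S(\eta)=\infty$, a sound estimator learns $\mathcal R(\eta)$. It converges almost surely for each pair, and in probability uniformly over the class.*

*(b) The single sound estimator $\widehat K(n,\lceil\sqrt{\ln n}\,\rceil,0)$ converges almost surely to $K$ whenever $K$ has dimension $d-1$ and $(K,\pi)\in\mathcal R(\eta)$ for some $\eta$ with $S(\eta)=\infty$.*

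*(c) If $S(\eta)<\infty$, no estimator, sound or not, learns $\mathcal R(\eta)$.*

For example, accuracy of order $(\ln\ell)/\ell$ suffices for learning, and accuracy of order $(\ln\ell)^{1.01}/\ell$ does not.

**Proof.** (a) A block of length $k$ contains $r$ disjoint windows of length $\lfloor k/r\rfloor$. So its $r$-th smallest deficit is at most $\eta(\lfloor k/r\rfloor)$. For every utility, its harmonic mean is then at most $h_k$, where
$$\frac1{h_k}=\frac1k\sum_{r=1}^k\frac1{\eta(\lfloor k/r\rfloor)}.$$
The fraction of indices $r$ with $\lfloor k/r\rfloor=\ell$ tends to $1/(\ell(\ell+1))$. Fatou's lemma gives $\liminf_k 1/h_k\ge S(\eta)$, so $h_k\to0$.

Take $k=\lceil\sqrt{\ln n}\,\rceil$ and $s=h_k+\varepsilon_n$. The estimator $\widehat K(n,k,s)$ is sound. By Theorem 1 and (1), with probability at least $1-n^{-2}$ it contains $K$ and lies within $h_k+2\varepsilon_n$ of $K$. The Borel-Cantelli lemma gives almost sure convergence.

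(b) Let $q$ be a relative interior point of $K$. Since $K$ has full dimension, there is $r_0>0$ with $E_q[u]\le\overline E[u]-r_0$ for all $u$ having minimum 0 and maximum 1. By affine equivariance, these utilities suffice to define $\widehat K(n,k,0)$.

Put $\lambda=(h_k+\varepsilon_n)/r_0$, which tends to zero. For large $n$, on the event of Theorem 1, the estimate contains $(1-\lambda)K+\lambda q$ and lies within $\varepsilon_n$ of $K$. Apply Borel-Cantelli again.

(c) It suffices to use two outcomes. Let $w=1/(8S(\eta))$, which is at most $1/8$, and let $K=[\frac12-\frac w2,\frac12+\frac w2]$. We construct a random schedule, almost surely in the class, whose outcomes are independent fair flips.

*Scales.* For $j\ge0$ put $M_j=\min\{w,\eta(2^{j+3})\}$. The weights $1/(\ell(\ell+1))$ sum to $2^{-j-4}$ over $2^{j+3}\le\ell<2^{j+4}$. Therefore
$$\sum_{j\ge0}\frac{2^{-j-1}}{M_j}\le\frac1w+8S(\eta)=\frac2w.$$
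Define $\delta_0=w/2$ and $1/\delta_{j+1}=2/\delta_j-1/M_j$. Since $M_j$ is nonincreasing,
$$\frac{2^{-j}}{\delta_j}=\frac2w-\sum_{l<j}\frac{2^{-l-1}}{M_l}\ \ge\ \sum_{l\ge j}\frac{2^{-l-1}}{M_l}\ \ge\ \frac{2^{-j}}{M_j}.$$
Thus $0<\delta_j\le M_j\le w$. Lemma 1, with $\lambda=1/2$, splits a pair of deficits $(\delta_j,\delta_j)$ into a mixture of $(\delta_{j+1},M_j)$, $(M_j,\delta_{j+1})$ and $(0,0)$.

*A random sequence of deficits.* Start with an infinite sequence of entries equal to $\delta_0$, all marked active. At stage $j=0,1,\dots$, treat each dyadic interval of indices of length $2^{j+1}$ as follows.

- If both halves contain an active entry, split that pair, using fresh randomness. The entry assigned $\delta_{j+1}$, if there is one, stays active.
- Every other entry of the interval becomes inactive and never changes again.

By induction, at the start of stage $j$ each dyadic interval of length $2^j$ is in one of two states. Either it has exactly one active entry, of value $\delta_j$, or it has no active entry and contains a zero.

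An active entry survives a stage with conditional probability at most $1/2$. So, almost surely, each entry settles at a final value $Y_i\in[0,w]$. An entry active at the start of stage $j$ settles at $0$, $\delta_l$ or $M_l$ for some $l\ge j$. Hence every dyadic interval of length $2^j$ contains an index with $Y_i\le M_j$.

Each stage preserves the law of the outcomes, by Lemma 1. By bounded convergence on finite sets of trials, the final sequence does too. Flips with biases $\frac12+\frac w2-Y_i$ are therefore independent and fair.

*The schedule.* Use these biases on the even trials. On the odd trials use $\frac12-\frac w2+Y_i'$, where $Y'$ is an independent copy of $Y$. The outcomes are again independent and fair.

A window of length $\ell$, with $2^{j+2}\le\ell<2^{j+3}$, contains $2^{j+1}$ successive trials of each parity. It thus contains a dyadic interval of length $2^j$ from each of $Y$ and $Y'$. So it comes within $M_j\le\eta(\ell)$ of both endpoints of $K$. For $\ell\le3$, the bound $S(\eta)\ge1/(3\eta(3))$ gives $w\le\eta(\ell)$. Hence $(K,\pi)\in\mathcal R(\eta)$ almost surely.

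If an estimator learned the class, bounded convergence would make it converge in probability to $K$ on fair flips. It must also converge to $\{\frac12\}$, because that singleton with its constant schedule belongs to the class. This is a contradiction. $\square$

### 6.2 Growing gaps

We can also keep the returns exact and let the waiting times grow. Let $G$ take positive integer values. Let $\mathcal G(G)$ be the class of pairs $(K,\pi)$ in which $K$ is a polytope, $\pi$ is a schedule in $K$, and, for all sufficiently large $n$, any $G(n)$ consecutive trials among the first $n$ use every vertex of $K$.

**Theorem 4** *If $\liminf G(n)/\ln n=0$, a sound estimator learns $\mathcal G(G)$. Otherwise no estimator learns it.*

**Proof.** In the first case, choose $n_1<n_2<\cdots$ with $G(n_j)=o(\ln n_j)$. For $n_j\le n<n_{j+1}$, report $\widehat K(n_j,G(n_j),\varepsilon_{n_j})$. This estimator is sound. For large $j$, every block contains a zero deficit for every utility. Theorem 1 with $h=\nu=0$ then bounds the Hausdorff error by $2\varepsilon_{n_j}$, with probability at least $1-n_j^{-2}$.

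In the second case, $G(n)\ge\gamma\ln n$ for some $\gamma>0$ and all large $n$. Start from the schedule that alternates the biases 0.4 and 0.6. Replace each bias by the other one independently with probability $\beta\in(0,\frac12)$.

The condition at $n$ fails with probability at most $2n\beta^{\lfloor G(n)/2\rfloor}$, which is summable for small $\beta$. So this schedule, with $K=[0.4,0.6]$, is almost surely in the class. Its outcomes have the same law as those of the schedule that alternates the endpoints of $[0.4+0.2\beta,\,0.6-0.2\beta]$. That pair is also in the class, and we conclude as in Theorem 3(c). $\square$

## 7 The number of trials needed for a coin

For a coin we can locate the logarithmic threshold exactly, within an explicit range of biases. Fix $0\le a<c<b\le1$ and $k\le n$. Consider two hypotheses about the first $n$ biases:

- $\mathcal A$: all are at most $c$.
- $\mathcal B$: all lie in $[a,b]$, and any $k$ consecutive ones include $b$.

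Let $R$ be the infimum, over tests, of the sum of the worst-case error probabilities under $\mathcal A$ and under $\mathcal B$.

The lower bound needs a lemma. For $y\in\mathbb R^n$, let
$$\Phi(y)=\sum_I\ \prod_{i\in I}y_i\prod_{i\notin I}(1-y_i),$$
where $I$ ranges over the subsets of $\{1,\dots,n\}$ that contain no $k$ consecutive integers.

**Lemma 2** *Let $0\le t\le1/3$ and $y\in\{1,-t\}^n$. Then $\Phi(y)=0$ if $y$ has $k$ consecutive ones, and $\Phi(y)>0$ otherwise.*

**Proof.** Only sets $I$ containing every index with $y_i=1$ contribute. This proves the first claim.

For the second, let $i_1<\dots<i_N$ be the indices with $y_i=-t$, and put $i_0=0$ and $i_{N+1}=n+1$. By assumption $i_j-i_{j-1}\le k$. A contributing set omits some of these indices, including $i_0$ and $i_{N+1}$, with successive omitted indices at most $k$ apart. Summing according to the previous omitted index gives $\Phi(y)=A_{N+1}/(1+t)$, where
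$$A_0=1,\qquad A_j=(1+t)\sum_{l<j,\ i_j-i_l\le k}(-t)^{j-1-l}A_l.$$

Put $\sigma=(1+t)/2\ge t$. We show by induction that $A_j\ge\sigma A_{j-1}>0$. Read from $l=j-1$ downward, the terms of the sum alternate in sign. By the induction hypothesis, each has magnitude at most $t/\sigma$ times that of the preceding one. Therefore
$$A_j\ge(1+t)(1-t/\sigma)A_{j-1}=(1-t)A_{j-1}\ge\sigma A_{j-1},$$
where the last step uses $t\le1/3$. $\square$

**Theorem 5** *Assume $b-c\le(b-a)/4$, and put*
$$\rho=\frac{(b-c)^2}{(b-c)^2+c(1-c)}.$$
*Then $R\le2\exp(-\lfloor n/k\rfloor\rho^k/12)$. If $n\rho^k<1$, then also*
$$R\ge1-\frac12\sqrt{\frac{n\rho^k}{1-n\rho^k}},$$
*even when $\mathcal A$ is reduced to the constant schedule $c$. In particular, for fixed $a,b,c$ and $k\sim\gamma\ln n$, we have $R\to0$ if $\gamma\ln(1/\rho)<1$, and $R\to1$ if $\gamma\ln(1/\rho)>1$.*

**Proof.** Put $\delta=b-c$ and $v=\delta^2+c(1-c)=E_c[(b-x)^2]$. For $x\in\{0,1\}$, let $f(x)=\delta(b-x)/v$. Then
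$$E_b[f]=0,\qquad E_c[f]=E_c[f^2]=\rho.\tag{4}$$
From $\delta\le1-c$ we get $0\le f(0)\le1$. Also $|f(1)|\le\delta/c\le1$.

*Upper bound.* The function $\theta\mapsto E_\theta[f-f^2]$ is affine, nonnegative at 0, and zero at $c$. So for $\theta\le c$ we have $E_\theta[f]\ge E_\theta[f^2]$, as well as $E_\theta[f]\ge\rho$.

Let $T_j=\prod_{i\in B_j}f(x_i)$ and $\Lambda=\prod_{j=1}^m(1+T_j/3)$. Under $\mathcal B$, each $T_j$ has mean zero, so $E[\Lambda]=1$. Under $\mathcal A$, we have $E[T_j]\ge\max\{\rho^k,E[T_j^2]\}$. Since
$$(1+T/3)^{-1}\le1-T/3+T^2/6\quad\text{for }|T|\le1,$$
it follows that $E[\Lambda^{-1}]\le e^{-m\rho^k/6}$ under $\mathcal A$. Decide for $\mathcal A$ when $\Lambda\ge e^{m\rho^k/12}$. Markov's inequality bounds each error by $e^{-m\rho^k/12}$.

*Lower bound.* First draw the biases $\theta_i$ independently, equal to $a$ with probability $\beta=\delta/(b-a)\le1/4$ and to $b$ otherwise. The outcomes are then i.i.d. with bias $c$. In this model $E[\mathbf 1_{\theta=a}(b-x)]=\delta$. The Cauchy-Schwarz inequality gives $\delta^2\le\beta v$, that is, $\rho\le\beta$. So $t=(\beta-\rho)/(1-\beta)$ lies in $[0,1/3]$.

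Define $\phi(a)=1$ and $\phi(b)=-t$. Then
$$E[\phi(\theta)]=\rho=E[f(x)],\qquad E[\phi(\theta)(b-x)]=\delta=E[f(x)(b-x)].$$
As $1$ and $b-x$ span the functions of $x$, we obtain $E[\phi(\theta)\mid x]=f(x)$.

Now reweight the law of the biases by the density
$$\Phi(\phi(\theta_1),\dots,\phi(\theta_n))/W,\qquad W=\Phi(\rho,\dots,\rho).$$
It has mean one, because $\Phi$ is affine in each variable. By Lemma 2 it is nonnegative and supported on $\mathcal B$. Under the original law the pairs $(\theta_i,x_i)$ are independent. Hence the new law of the outcomes has density
$$Z=\Phi(f(x_1),\dots,f(x_n))/W$$
with respect to i.i.d. flips of bias $c$.

By (4), $E_c[f(1-f)]=0$ and $E_c[(1-f)^2]=1-\rho$. So the summands of $\Phi(f(x_1),\dots,f(x_n))$ are orthogonal, and
$$E_c[Z^2]=W^{-2}\sum_I\rho^{|I|}(1-\rho)^{n-|I|}=1/W.$$
Here $W$ is the probability that $n$ independent flips of bias $\rho$ contain no run of $k$ heads, so $W\ge1-n\rho^k$. The total variation distance between the two outcome laws is at most $\frac12\sqrt{1/W-1}$. Since $R$ is at least one minus this distance, the bound follows. $\square$

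**Corollary 1** *Consider coins whose upper probability of heads is attained in every $k$ consecutive trials. For each $n\ge k$ and each estimator of that upper probability, there is such a coin on which the error is at least $n^{-1/(2k)}/12$ with probability at least $2/5$. The minimax rate is thus $n^{-1/(2k)}$, and $\widehat E$ attains it with constants independent of $k$.*

**Proof.** Take $a=0$, $c=\frac12$ and $b=\frac12+n^{-1/(2k)}/6$. Then $b-c\le b/4$ and $n\rho^k\le1/9$. By Theorem 5, every test between the fair coin and $\mathcal B$ has total error above $4/5$. Apply this to the test that compares the estimate with $(b+c)/2$. The upper bound is Theorem 1 with $h=\nu=0$. $\square$

## 8 Comparison with sub-sequence estimators

Cozman and Chrisman [3, Section 4.1] describe trials that are independent once the distributions are selected, and also mention selections that depend on earlier outcomes. These are different models (see also [2]), and their estimators need not distinguish them.

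Call an estimator *adaptively sound* if the following holds for every $K$ and $\xi>0$. Whenever the conditional law of each outcome given the earlier ones lies in $K$, the estimate lies within $\xi$ of $K$ with probability tending to one.

The estimators of [3] use finitely many selection rules that see only the past and select infinitely often. They are adaptively sound by the martingale strong law, as is the estimator of [14]. So is the interval between the smallest and largest block averages [10], when the number of blocks is negligible relative to their length [4, Proposition 2.1]. The next theorem shows what this extra protection costs.

**Theorem 6** *Let $K=[0.4,0.6]$.*

*(a) Let each successive pair of trials use both endpoints, in an order chosen by an independent fair bit. Every adaptively sound estimator lies in $[0.47,0.53]$ with probability tending to one, and fails to learn $K$ for almost every such schedule. For every such schedule, $\widehat K(n,2,0)$ has error $O_P(n^{-1/4})$.*

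*(b) If nature may randomize and react to earlier outcomes, it can use both endpoints in each successive triple of trials while producing independent fair flips.*

**Proof.** (a) Given the past, the first flip of a pair has probability 0.5 of heads. By Bayes' rule, the second has probability 0.48 after heads and 0.52 after tails. Adaptive soundness for $[0.48,0.52]$ gives the first claim. By Fatou's lemma, the schedules on which the estimator learns $K$ then have probability zero. The last claim is Theorem 1 with $h=\nu=0$, applied to the indicators of heads and tails.

(b) Treat the triples independently. Choose $\theta_1$ uniformly from the two endpoints. Given $x_1$, one endpoint, $L$, has posterior probability 0.6, and the other, $L'$, has 0.4.

If $\theta_1=L'$, set $\theta_2=L$. If $\theta_1=L$, set $\theta_2=L$ with probability $1/6$ and $\theta_2=L'$ otherwise. Given $x_1$, the bias $\theta_2$ is then uniform on the endpoints. The two biases agree only when both are $L$, which has conditional probability 0.1.

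Given $x_1$ and $x_2$, agreement has probability $q\le0.1\cdot0.6/0.5=0.12$. If the biases agree, set $\theta_3=L'$. Otherwise set $\theta_3=L'$ with probability $(\frac12-q)/(1-q)$, and $\theta_3=L$ with the remaining probability. Then $\theta_3$ is uniform given $x_1,x_2$. Both endpoints occur in the triple, and every flip is fair given the earlier outcomes. $\square$

## 9 Conclusion

When the trial distributions are fixed in advance, a credal set can be learned without finding the trials that use its extreme points. It is enough that nature returns near the extremes sufficiently often. Theorems 3 and 4 give the exact requirements on the accuracy of the returns and on the gaps between them. The estimators remain sound when these requirements fail.

Two restrictions are inherent. The rate $n^{-1/(2k)}$ is slow for long gaps, but it cannot be improved. And even bounded gaps do not suffice if nature reacts to outcomes. One question remains open: the exact logarithmic constant is proved here only for coins with $b-c\le(b-a)/4$, and we do not know it for other biases or for larger outcome spaces.
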